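\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\avg}{\frac{1}{G}\sum_{i\in\cG}}
\newcommand{\algname}[1]{\textsf{#1}}

\title{Look at the Coin First: A Short Proof for \algname{Byz-VR-MARINA},\\
with a Smaller Neighborhood for Free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\algname{Byz-VR-MARINA} \citep{gorbunov2023} combines variance reduction, communication compression and robust aggregation. We give a short, self-contained proof of its convergence theorem for smooth non-convex functions, under the original assumptions and for the whole original range of stepsizes. The method tosses a coin to choose between two types of rounds. We condition on this coin before estimating anything, and we keep only one type of round in the potential function. Data heterogeneity then drops out of the error recursion, and one lemma suffices. The shorter argument also proves more: the coin's probability $p$ disappears both from the size of the neighborhood and from the admissible fraction of Byzantine workers. The Polyak-{\L}ojasiewicz case follows from the same lemma in a few lines.
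\end{abstract}

\section{Introduction}

A server that trains a model with untrusted workers cannot average what it receives, since one Byzantine worker can move the average anywhere. Robust aggregation limits the damage to a multiple of the spread of the honest messages, and variance reduction makes this spread small. \citet{gorbunov2023} build \algname{Byz-VR-MARINA} on this principle. With a small probability $p$ the workers send their gradients (a \emph{full round}), and otherwise they send compressed stochastic gradient differences (a \emph{difference round}). The main theorem of that work gives an $\cO(1/K)$ rate for smooth non-convex functions, up to a neighborhood caused by data heterogeneity.

Without adversaries and compression, such an estimator has a very short analysis \citep{li2021page,li2021note}. The known proofs for \algname{Byz-VR-MARINA} are considerably heavier. The original one bounds the pairwise variance of the honest messages over both types of rounds, and then inserts this bound into a second variance computation. The analysis of \citet{malinovsky2024} handles clipping and client sampling as well, and is longer still. This suggests a first question:
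\begin{center}
\textbf{Q1:} \emph{Can \algname{Byz-VR-MARINA} be analyzed almost as easily as its non-robust ancestors,\\ with no loss in assumptions, stepsizes or constants?}
\end{center}

The existing analyses also give a neighborhood that exceeds the lower bound of \citet{karimireddy2022} by a factor of order $1/p$. \citet{rammal2024} remove this factor by changing the algorithm, and recent comparisons still list it for the original method \citep[Table~1]{li2026}. Hence a second question:
\begin{center}
\textbf{Q2:} \emph{Does the factor $1/p$ belong to the method or to its proof?}
\end{center}

We answer \textbf{Q1} positively, and the simplification itself answers \textbf{Q2}: the factor belongs to the proof. Appendix~\ref{app:related} discusses earlier work and lists what we borrow from it.

\begin{table}[t]
\centering\small
\caption{Two analyses of the same algorithm. The notation is that of Section~\ref{sec:main}; P{\L} stands for Polyak-{\L}ojasiewicz.}
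\label{tab:comparison}
\medskip
\begin{tabular}{|l|c|c|}
\hline
 & \citet{gorbunov2023}, App.~E & This work\\
\hline\hline
Lemmas about the estimator & two & one\\
Variance of sampling and compression & computed twice & computed once\\
Passage from $\nabla f(x^{k+1})$ to $\nabla f(x^k)$ if $B>0$ & needed & not needed\\
$B$ and $\zeta$ in the error recursion & yes & no\\
\hline
Neighborhood, non-convex, $B=0$ & $24c\delta\zeta^2/p$ & $8c\delta\zeta^2$\\
Neighborhood, P{\L}, $B=0$ & $24c\delta\zeta^2/(p\mu)$ & $8c\delta\zeta^2/\mu$\\
Condition on $\delta$, non-convex & $48Bc\delta<p$ & $8Bc\delta<1$\\
\hline
\end{tabular}
\end{table}

\paragraph{Our Contributions.} There are $n$ workers. An unknown set $\cG\subseteq[n]$ of them is good, where $G=|\cG|\ge\max\{2,(1-\delta)n\}$ and $\delta<1/2$. The others see all messages and may send anything. The problem is
\[
\min_{x\in\R^d}\Big\{f(x)=\avg f_i(x)\Big\},
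\]
where $f_i$ is the average loss on the data of worker $i$. We contribute the following (see also Table~\ref{tab:comparison}).

\smallskip\noindent\textbf{$\diamond$ A one-lemma proof.} We prove Theorem~2.1 of \citet{gorbunov2023} together with its generalization, their Theorem~E.1. Everything about the estimator is contained in Lemma~\ref{lem:key}, and no outside result is used beyond textbook inequalities.

\smallskip\noindent\textbf{$\diamond$ No factor $1/p$.} The same proof shows that the unmodified method reaches a neighborhood of size $\cO(c\delta\zeta^2)$. To our knowledge this was not known.

\smallskip\noindent\textbf{$\diamond$ The P{\L} theorem in its printed form.} Theorem~2.2 of \citet{gorbunov2023} displays the neighborhood $24c\delta\zeta^2/\mu$, while their appendix establishes it with an extra factor $1/p$. Our Theorem~\ref{thm:pl} implies both versions.

\section{\algname{Byz-VR-MARINA}: One Type of Round at a Time}\label{sec:main}

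The setting below is that of \citet{gorbunov2023}, in the more general form used in their appendix.

\paragraph{Robust aggregation.} The following notion originates in \citet{karimireddy2021,karimireddy2022}.

\begin{definition}[$(\delta,c)$-agnostic robust aggregator]\label{def:agg}
A possibly randomized rule $\mathtt{ARAgg}$, which is not given $\sigma$, is a $(\delta,c)$-agnostic robust aggregator if for all random vectors $z_1,\dots,z_n$, all $\cG\subseteq[n]$ of size $G\ge(1-\delta)n$ and all $\sigma\ge0$,
\[
\frac{1}{G(G-1)}\sum_{i,l\in\cG}\EE\|z_i-z_l\|^2\le\sigma^2
\quad\Longrightarrow\quad
\EE\Big\|\mathtt{ARAgg}(z_1,\dots,z_n)-\avg z_i\Big\|^2\le c\delta\sigma^2 .
\]
\end{definition}

One rule serves every distribution of the inputs, so the guarantee holds for conditional distributions too. The original analysis also uses it conditionally \citep[proof of Lemma~E.3]{gorbunov2023}.

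\paragraph{Compression.} Messages in difference rounds pass through an operator of the following kind.

\begin{definition}[Unbiased compression]\label{def:comp}
A random map $\cQ:\R^d\to\R^d$ is an unbiased compressor with parameter $\omega\ge0$ if $\EE\cQ(z)=z$ and $\EE\|\cQ(z)-z\|^2\le\omega\|z\|^2$ for all $z$. In particular, $\EE\|\cQ(z)\|^2\le(1+\omega)\|z\|^2$.
\end{definition}

\paragraph{Assumptions.} Put $\Delta_i(x,y)=\nabla f_i(x)-\nabla f_i(y)$ and $\Delta(x,y)=\nabla f(x)-\nabla f(y)$. Each inequality below is required for all $x,y\in\R^d$.

\begin{assumption}[Smoothness]\label{as:smooth}
$\|\Delta(x,y)\|\le L\|x-y\|$, and $f_*=\inf f>-\infty$.
\end{assumption}

\begin{assumption}[$(B,\zeta^2)$-heterogeneity]\label{as:het}
$\avg\|\nabla f_i(x)-\nabla f(x)\|^2\le B\|\nabla f(x)\|^2+\zeta^2$, where $B,\zeta\ge0$.
\end{assumption}

\begin{assumption}[Global Hessian variance, \citealp{szlendak2022}]\label{as:global}
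$\avg\|\Delta_i(x,y)\|^2-\|\Delta(x,y)\|^2\le L_\pm^2\|x-y\|^2$. The left-hand side equals $\avg\|\Delta_i(x,y)-\Delta(x,y)\|^2$.
\end{assumption}

\begin{assumption}[Local Hessian variance]\label{as:local}
Worker $i\in\cG$ has an unbiased estimator $\widehat\Delta_i(x,y)$ of $\Delta_i(x,y)$ with batch size $b$, and $\avg\EE\|\widehat\Delta_i(x,y)-\Delta_i(x,y)\|^2\le\frac{\cL_\pm^2}{b}\|x-y\|^2$.
\end{assumption}

\paragraph{The method.} Algorithm~\ref{alg:main} recalls \algname{Byz-VR-MARINA}. In round $k$, the \emph{past} means everything up to and including the computation of $g^k$. The past determines $x^{k+1}$, and the coin $c_k$ is independent of it. Good workers draw their mini-batches and compressors afresh and independently of one another.

\begin{algorithm}[h]
\caption{\algname{Byz-VR-MARINA} \citep{gorbunov2023}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0\in\R^d$, a square-integrable vector $g^0$, stepsize $\gamma>0$, probability $p\in(0,1]$
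\FOR{$k=0,1,\dots$}
\STATE $x^{k+1}=x^k-\gamma g^k$; toss a common coin $c_k\sim\mathrm{Bernoulli}(p)$
\STATE Each $i\in\cG$ sets $g_i^{k+1}=\nabla f_i(x^{k+1})$ if $c_k=1$, and $g_i^{k+1}=g^k+\cQ\big(\widehat\Delta_i(x^{k+1},x^k)\big)$ if $c_k=0$
\STATE $g^{k+1}=\mathtt{ARAgg}(g_1^{k+1},\dots,g_n^{k+1})$, where $g_i^{k+1}$ is arbitrary for $i\notin\cG$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The stepsize is governed by the constants
\begin{equation}\label{eq:A}
V=\omega(L^2+L_\pm^2)+\frac{(1+\omega)\cL_\pm^2}{b},\qquad
A=\frac{6(1-p)}{p}\left(\frac{V}{2G}+\frac{4c\delta(V+L_\pm^2)}{p}\right).
\end{equation}
This is exactly the constant $A$ of the original Theorems~2.1 and~2.2, with its terms regrouped (Appendix~\ref{app:compare}).

\paragraph{Where the difficulty comes from, and how to avoid it.} The aggregation error is adversarial and may point along the error inherited from $g^k$. Separating the two by Young's inequality costs a factor of order $1/p$. The original proof makes this separation before looking at the coin. It therefore needs a variance bound for the mixture of the two types of rounds, and heterogeneity enters the recursion with the factor $1/p$ attached.

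However, a full round inherits no error, so there is nothing to separate. A difference round inherits an error, but its messages differ only through gradient differences, so $B$ and $\zeta$ play no role. We thus bound full rounds directly, and put into the potential only the error left by difference rounds,
\[
U_{k+1}=\EE\big[(1-c_k)\|g^{k+1}-\nabla f(x^{k+1})\|^2\big].
\]
With this potential, the error of a full round at $x^k$ is paid for in the step that starts at $x^k$. Its part proportional to $B\|\nabla f(x^k)\|^2$ is absorbed by the descent at that very point, so gradient norms at consecutive iterates never have to be compared.

\paragraph{General Non-Convex Functions.} The proofs of both theorems are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:local} hold, $8Bc\delta<1$ and $0<\gamma\le 1/(L+\sqrt A)$. For $K\ge0$, draw $\widehat x^K$ uniformly from the iterates $x^0,\dots,x^K$ of Algorithm~\ref{alg:main}. Then
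\[
\EE\|\nabla f(\widehat x^K)\|^2\le\frac{1}{1-8Bc\delta}\left(\frac{2\Phi_0}{\gamma(K+1)}+8c\delta\zeta^2\right),
\]
where $\Phi_0=f(x^0)-f_*+\frac{\gamma}{p}\EE\|g^0-\nabla f(x^0)\|^2$.
\end{theorem}

For $B=0$ this is Theorem~2.1 of \citet{gorbunov2023}, with $24c\delta\zeta^2/p$ replaced by $8c\delta\zeta^2$ and everything else unchanged. When $c=\cO(1)$, the new term has the order of the lower bound $\Omega(\delta\zeta^2)$ of \citet{karimireddy2022}.

\paragraph{Functions Satisfying the Polyak-{\L}ojasiewicz Condition.} One more assumption gives a linear rate.

\begin{assumption}[P{\L} condition]\label{as:pl}
For some $\mu>0$ and all $x\in\R^d$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f_*)$.
\end{assumption}

\begin{theorem}\label{thm:pl}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:pl} hold, $16Bc\delta\le\beta<1$ and $0<\gamma\le\min\big\{\frac{1}{L+\sqrt{2A}},\frac{p}{4\mu(1-\beta)}\big\}$. Then, for every $K\ge0$,
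\[
\EE[f(x^K)-f_*]\le\big(1-\gamma\mu(1-\beta)\big)^K\Psi_0+\frac{8c\delta\zeta^2}{\mu(1-\beta)},
\]
where $\Psi_0=f(x^0)-f_*+\frac{2\gamma}{p}\EE\|g^0-\nabla f(x^0)\|^2$.
\end{theorem}

For $B=\beta=0$ this is Theorem~2.2 of \citet{gorbunov2023} as printed, with $8$ in place of $24$.

\appendix

\section{Detailed Related Work}\label{app:related}

\paragraph{Variance reduction.} Adding a multiple of an error bound to the descent inequality and telescoping is the scheme of \algname{PAGE} and \algname{MARINA} \citep{li2021page,gorbunov2021}, presented compactly by \citet{li2021note}. We keep this scheme. Facts \eqref{eq:descent} and \eqref{eq:step} below are Lemma~2 of \citet{li2021page} and Lemma~5 of \citet{richtarik2021}, and we include their one-line proofs. In online \algname{PAGE}, the noise of a restart enters the error bound multiplied by $p$ \citep[Lemma~3]{li2021note}. We treat the aggregation error of a full round in the same way.

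\paragraph{Analyses of \algname{Byz-VR-MARINA}.} The closest work is \citet{gorbunov2023}. From it we take the variance computation \eqref{eq:variance}, the comparison of pairwise distances with distances to a center, and Young's inequality with parameter $p/2$. What we change is the order of conditioning and splitting, and the potential, which there contains the entire error $\|g^k-\nabla f(x^k)\|^2$. These changes remove the need for their Lemma~E.2. \citet{malinovsky2024} extend the method to partial participation. With full participation and additional boundedness assumptions they recover the original rate, including the neighborhood $\cO(c\delta\zeta^2/p)$.

\paragraph{Modified methods.} \algname{Byz-VR-MARINA 2.0} \citep{rammal2024} replaces $g^k$ by the local vector $g_i^k$ in line~4 of Algorithm~\ref{alg:main}. Its neighborhood is free of $p$, and its stepsize depends on $p$ more favorably. Our results show that the first gain needs no modification; we make no such claim about the second. Smaller neighborhoods are also obtained for \algname{Byz-DASHA-PAGE} \citep{rammal2024}, \algname{Byz-VR-MARINA-PP+} \citep[see][]{malinovsky2026} and the double-momentum methods of \citet{li2026}, all of which differ from Algorithm~\ref{alg:main}.

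\paragraph{Inexact gradients and lower bounds.} Robust aggregation of exact local gradients gives a gradient with an absolute and a relative error. \citet{gaucher2026} develop this viewpoint systematically, and \citet{gorbunov2023} use such an estimate to initialize $g^0$. We apply it in every full round. Lower bounds under Assumption~\ref{as:het} with $B>0$ are due to \citet{allouah2023}. In particular, they show that a condition of the form $\delta=\cO(1/B)$ cannot be avoided.

\section{Useful Facts}

We use Young's inequality $\|u+v\|^2\le(1+t)\|u\|^2+(1+1/t)\|v\|^2$ for $t>0$, the bias-variance identity $\EE\|Z-a\|^2=\EE\|Z-\EE Z\|^2+\|\EE Z-a\|^2$, and three elementary observations.

\paragraph{Any center will do.} For $a\in\R^d$, summing $\|z_i-z_l\|^2\le2\|z_i-a\|^2+2\|z_l-a\|^2$ over the pairs $i\ne l$ in $\cG$ and applying Definition~\ref{def:agg} gives
\begin{equation}\label{eq:center}
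\EE\Big\|\mathtt{ARAgg}(z_1,\dots,z_n)-\avg z_i\Big\|^2\le4c\delta\cdot\avg\EE\|z_i-a\|^2 .
\end{equation}

\paragraph{Descent.} Smoothness gives $f(x-\gamma g)\le f(x)-\gamma\langle\nabla f(x),g\rangle+\frac{L}{2}\|\gamma g\|^2$. Since $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$, this reads
\begin{equation}\label{eq:descent}
f(x-\gamma g)\le f(x)-\frac\gamma2\|\nabla f(x)\|^2+\frac\gamma2\|g-\nabla f(x)\|^2-\frac{1-L\gamma}{2\gamma}\|\gamma g\|^2 .
\end{equation}

\paragraph{Stepsize.} If $M\ge0$ and $0<\gamma\le1/(L+\sqrt M)$, then $\gamma\sqrt M\le1$, and so
\begin{equation}\label{eq:step}
M\gamma^2\le\gamma\sqrt M\le1-L\gamma .
\end{equation}

\section{Missing Proofs and Details From Section~\ref{sec:main}}\label{app:proofs}

Let $e^k=g^k-\nabla f(x^k)$, and write
\[
F_k=\EE f(x^k)-f_*,\qquad N_k=\EE\|\nabla f(x^k)\|^2,\qquad D_k=\EE\|e^k\|^2,\qquad S_k=\EE\|x^{k+1}-x^k\|^2 .
\]
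Recall that $U_{k+1}=\EE[(1-c_k)\|e^{k+1}\|^2]$, and set $U_0=D_0$. In this notation, \eqref{eq:descent} yields
\begin{equation}\label{eq:F}
F_{k+1}\le F_k-\frac\gamma2N_k+\frac\gamma2D_k-\frac{1-L\gamma}{2\gamma}S_k .
\end{equation}

\subsection{Key Lemma}

\begin{lemma}[One bound for each type of round]\label{lem:key}
Under Assumptions~\ref{as:smooth}--\ref{as:local}, for every $k\ge0$,
\begin{align}
D_k&\le U_k+4pc\delta\,(BN_k+\zeta^2),\label{eq:full}\\
U_{k+1}&\le\Big(1-\frac p2\Big)D_k+\frac{pA}{2}S_k.\label{eq:diff}
\end{align}
\end{lemma}

\begin{proof}
Fix a round $k$, and let $\EE_j$ denote expectation given the past and $c_k=j$.

\emph{Full rounds.} The good inputs $\nabla f_i(x^{k+1})$ have average $a=\nabla f(x^{k+1})$. By \eqref{eq:center} and Assumption~\ref{as:het},
\[
\EE_1\|e^{k+1}\|^2\le4c\delta\big(B\|\nabla f(x^{k+1})\|^2+\zeta^2\big).
\]
The coin is independent of the past, so $D_{k+1}-U_{k+1}=p\,\EE\big[\EE_1\|e^{k+1}\|^2\big]$. This proves \eqref{eq:full} at index $k+1$. At index $0$ it holds because $U_0=D_0$.

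\emph{Difference rounds.} We may assume $p<1$, as otherwise $U_{k+1}=0$. Put $s=\|x^{k+1}-x^k\|$, omit the arguments $(x^{k+1},x^k)$, and let $q_i=\cQ(\widehat\Delta_i)$. The $q_i$ are conditionally independent with means $\Delta_i$. By Definition~\ref{def:comp}, the bias-variance identity and Assumptions~\ref{as:smooth}, \ref{as:global} and~\ref{as:local},
\begin{align}
\avg\EE_0\|q_i-\Delta_i\|^2
&\le\avg\Big((1+\omega)\EE_0\|\widehat\Delta_i\|^2-\|\Delta_i\|^2\Big)\notag\\
&=\avg\Big((1+\omega)\EE_0\|\widehat\Delta_i-\Delta_i\|^2+\omega\|\Delta_i\|^2\Big)\le Vs^2.\label{eq:variance}
\end{align}
Since $g_i^{k+1}=g^k+q_i$ for $i\in\cG$, we have
\[
e^{k+1}=(e^k+\xi)+r,\qquad\text{where}\quad \xi=\avg(q_i-\Delta_i),\quad r=g^{k+1}-\avg g_i^{k+1}.
\]
The summands of $\xi$ are independent and centered, so \eqref{eq:variance} gives $\EE_0\|e^k+\xi\|^2\le\|e^k\|^2+Vs^2/G$. For $r$, use \eqref{eq:center} with $a=g^k+\Delta$, then \eqref{eq:variance} and Assumption~\ref{as:global}:
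\[
\EE_0\|r\|^2\le4c\delta\cdot\avg\Big(\EE_0\|q_i-\Delta_i\|^2+\|\Delta_i-\Delta\|^2\Big)\le4c\delta(V+L_\pm^2)s^2 .
\]
Young's inequality with $t=p/2$, for which $1+t\le3/2$ and $1+1/t\le3/p$, now gives
\[
\EE_0\|e^{k+1}\|^2\le\Big(1+\frac p2\Big)\|e^k\|^2+3\left(\frac{V}{2G}+\frac{4c\delta(V+L_\pm^2)}{p}\right)s^2 .
\]
Multiply by $1-p$ and take expectations. By $(1-p)(1+p/2)\le1-p/2$ and \eqref{eq:A}, we obtain \eqref{eq:diff}.
\end{proof}

By induction on $k$, the lemma and smoothness show that $x^k$ and $g^k$ are square-integrable, so all quantities above are finite.

\subsection{General Non-Convex Functions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Phi_k=F_k+\frac\gamma pU_k\ge0$. Add $\gamma/p$ times \eqref{eq:diff} to \eqref{eq:F}. The coefficient of $S_k$ is $(A\gamma^2+L\gamma-1)/(2\gamma)$, which is non-positive by \eqref{eq:step}. Hence
\[
\Phi_{k+1}\le F_k-\frac\gamma2N_k+\frac\gamma pD_k
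\overset{\eqref{eq:full}}{\le}\Phi_k-\frac\gamma2(1-8Bc\delta)N_k+4\gamma c\delta\zeta^2 .
\]
Sum over $k=0,\dots,K$, drop $\Phi_{K+1}\ge0$, and divide by $\frac\gamma2(1-8Bc\delta)(K+1)$. Since $\EE\|\nabla f(\widehat x^K)\|^2=\frac1{K+1}\sum_{k=0}^KN_k$, the theorem follows.
\end{proof}

\subsection{Functions Satisfying the Polyak-{\L}ojasiewicz Condition}

\begin{proof}[Proof of Theorem~\ref{thm:pl}]
Let $\Psi_k=F_k+\frac{2\gamma}pU_k$ and $\rho=\gamma\mu(1-\beta)\le p/4$. This time add $2\gamma/p$ times \eqref{eq:diff} to \eqref{eq:F}. The coefficient of $S_k$ is non-positive by \eqref{eq:step} with $M=2A$. Using \eqref{eq:full} and $16Bc\delta\le\beta$, and then $N_k\ge2\mu F_k$, we get
\begin{align*}
\Psi_{k+1}&\le F_k-\frac\gamma2N_k+\Big(1-\frac p4\Big)\frac{2\gamma}pD_k\\
&\le F_k-\frac\gamma2(1-\beta)N_k+\Big(1-\frac p4\Big)\frac{2\gamma}pU_k+8\gamma c\delta\zeta^2
\le(1-\rho)\Psi_k+8\gamma c\delta\zeta^2 .
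\end{align*}
Therefore $F_K\le\Psi_K\le(1-\rho)^K\Psi_0+8\gamma c\delta\zeta^2/\rho$.
\end{proof}

\subsection{Further Details on the Comparison from Table~\ref{tab:comparison}}\label{app:compare}

It remains to check that all four convergence theorems of \citet{gorbunov2023} are covered.

\paragraph{Theorems 2.1 and 2.2.} Substituting $V$ into \eqref{eq:A} gives
\[
A=\frac{6(1-p)}{p}\left[\Big(\frac{4c\delta}{p}+\frac1{2G}\Big)\Big(\omega L^2+\frac{(1+\omega)\cL_\pm^2}{b}\Big)+\Big(\frac{4c\delta(1+\omega)}{p}+\frac{\omega}{2G}\Big)L_\pm^2\right],
\]
which is their constant. For $B=\beta=0$, our stepsize conditions and decaying terms thus coincide with theirs, and our constant terms are no larger.

\paragraph{Theorem E.1.} This theorem assumes $48Bc\delta<p$ and $\gamma\le1/(L+\sqrt{A_B})$, where $A_B=A+48BL^2c\delta/p\ge A$. These conditions imply those of Theorem~\ref{thm:main}. Since $1-8Bc\delta\ge1-48Bc\delta/p>0$, our bound is at most theirs, which is
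\[
\frac{2\Phi_0}{\gamma(1-48Bc\delta/p)(K+1)}+\frac{24c\delta\zeta^2}{p-48Bc\delta}.
\]

\paragraph{Theorem E.2.} Take $\beta=96Bc\delta/p\ge16Bc\delta$. Their hypotheses are $\beta<1$ and $\gamma\le\min\{1/(L+\sqrt{2A_B}),\,p/(4\mu(1-\beta))\}$, so Theorem~\ref{thm:pl} applies. It gives the same decaying term, and a constant term equal to $p/3$ times their $24c\delta\zeta^2/(\mu(p-96Bc\delta))$.

\end{document}
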